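# Sparse PCA: The Iteration Complexity of Outer Approximation for Structured Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behdin and Mazumder estimate an $s$-sparse principal component through a mixed integer least squares problem, which they solve by outer approximation. We ask which supports their algorithm visits under the spiked covariance model, in what order, and how many. When $\min(n,p)\gtrsim s^2\log p$ and $n\lesssim p^2/s^2$, every iterate is a support as far as possible from all earlier ones, and the optimality gap closes only after all $\binom ps$ supports have been evaluated. A warm start that shares $r<s$ coordinates with the true support keeps the algorithm from that support until iteration $(p/s^2)^r$. For larger $n$ we determine the exponent of the iteration count, which falls in integer steps on the scale $n\asymp p^2$. At signal strength $\theta$, no tuning, subgradient rule or branching rule gives a certificate from the same relaxation of size below $(cps/(n\theta^2))^s$, and this is tight up to $c$. Finally, we give one additional inequality that solves and certifies the same problem in $O(np^2)$ operations under the signal condition of Behdin and Mazumder's support recovery theorem.

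## 1 Introduction

Sparse Principal Component Analysis (SPCA) looks for a direction of large variance that involves few variables. We work in the spiked covariance model [2]. The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,G)$ vectors with
$$G=I_p+\theta uu^\top,\qquad \|u\|_2=1,\qquad \theta\in(0,1].\tag{1}$$
The support $S^*$ of $u$ has $s$ elements, where $2\le s<p$. We call $u$ *flat* if its nonzero entries are $\pm1/\sqrt s$.

Under (1), the coefficients obtained by regressing each variable on the others vanish outside $S^*\times S^*$. Behdin and Mazumder [1] therefore fit all $p$ regressions at once, with the coefficients confined to a common $s\times s$ block. They express the fit as a convex function of $p$ binary variables and minimize it by outer approximation [3]. Their theory describes the optimum, and points whose optimality gap is small. It does not describe the run that is meant to produce such points.

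In this paper we describe that run. We first review earlier work and then state our contributions.

### 1.1 Background and Literature Review

**Exact algorithms for SPCA.** Most integer programming methods for SPCA, such as [4, 5], maximize variance under a sparsity constraint. The formulation of [1] replaces this nonconvex problem by a least squares problem. The guarantee given there for its algorithm is finite termination, and we know of no later one.

**Complexity of outer approximation.** Hijazi, Bonami and Ouorou [6] construct an instance on which outer approximation needs exponentially many iterations. For sparse regression, Bertsimas and Van Parys [7] observe that the method becomes fast once $n$ is large, and note that a theoretical explanation is lacking. Lower bounds for general branch-and-bound on specially constructed polytopes appear in [8, 9]. We study random instances that are statistically easy: for a flat spike, sorting the sample variances already finds $S^*$ when $n\theta^2\gtrsim s^2\log p$ [10].

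**Certificates of optimality.** Sufficient conditions for optimality, or for exactness of a relaxation, are known for the variance formulation of SPCA [11, 12] and for sparse ridge regression [13]. They do not cover the unregularized problem of [1].

### 1.2 Outline of Approach and Contributions

The relaxation in [1] lets a fractional support use all $p^2$ sample covariances. As a result, a cut has slope about $p/\sqrt{2\pi n}$ in each coordinate outside the support at which it was generated. The objective varies by only $O(1)$ across supports. Each cut therefore essentially measures distance from its own support, and the run can be analyzed by packing and covering arguments.

Our contributions are as follows.

1. We show that the algorithm evaluates every support of size $s$, for every tuning, unless $n$ is nearly quadratic in $p$ or $s$ is nearly $\sqrt p$ (Theorem 1).
2. We show that it does so in farthest-first order, in the sense of Gonzalez [14]. This gives a formula for the reported gap and shows that good warm starts delay the optimum (Theorem 2).
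3. We determine the exponent of the iteration count for every spike and all larger sample sizes (Theorem 3).
4. We determine the size of the smallest certificate obtainable from the relaxation, up to a constant in the base of the exponential (Theorem 4).
5. We give a cut that avoids these lower bounds without changing the estimator (Theorem 5).

**Notation.** Let $X_j$ be the $j$-th column of $X$ and $\hat G=X^\top X/n$. We identify a set with its indicator vector and put
$$\mathcal Z=\{S\subseteq[p]:|S|\le s\},\qquad \mathcal P=\operatorname{conv}\mathcal Z=\Big\{z\in[0,1]^p:\sum_iz_i\le s\Big\}.$$
Sums over $i\ne j$ run over ordered pairs, and $0/0=0$. The letters $c,C$ denote positive universal constants, and in a hypothesis $C$ is sufficiently large. "With high probability" means with probability at least $1-Cp^{-2}$. Proofs are in the appendix.

## 2 The Estimator and the Algorithm

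We recall [1, Section 4], dividing the objective by $n$. Let $L(\beta)=\|X-X\beta\|_F^2/(2n)$. For $M>0$, $\mu\ge0$ and $z\in[0,1]^p$, define
$$F(z)=\min\Big\{L(\beta)+\mu\sum_{i\ne j}\frac{\beta_{ij}^2}{z_j}\;:\;\beta_{jj}=0,\ |\beta_{ij}|\le M\min(z_i,z_j)\Big\}.\tag{2}$$
The ridge parameter of [1] is $\lambda=n\mu$. The estimator minimizes $F$ over $\mathcal Z$, and we write $F^*$ for the minimum. The *default tuning* of [1] is $M=1/2$, $\mu=0$.

For $S\in\mathcal Z$, let $\beta^S$ attain $F(S)$ and put $R^S=\hat G(I-\beta^S)=-\nabla L(\beta^S)$. Note that $R^S_{ij}=\hat G_{ij}$ for $j\notin S$. Proposition 3 of [1] states that $F$ is convex and gives a subgradient at $S$. The corresponding cut is
$$\ell_S(T)=F(S)-\sum_{i\in T\setminus S}w_i^S+\sum_{j\in S\setminus T}v_j^S\ \le\ F(T),\qquad T\in\mathcal Z,\tag{3}$$
where
$$w_i^S=M\sum_{j:\,j\ne i}|\hat G_{ij}|+M\sum_{j\in S}|R^S_{ij}|,\tag{4}$$
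$$v_j^S=\sum_{i\in S\setminus\{j\}}\Big\{\tfrac M2|R^S_{ij}-2\mu\beta^S_{ij}|+\tfrac M2|R^S_{ji}-2\mu\beta^S_{ji}|+\mu(\beta^S_{ij})^2\Big\}.$$

Starting from $S_0\in\mathcal Z$, Algorithm 1 of [1] solves, for $t=1,2,\dots$, the master problem
$$\mathrm{LB}_t=\min_{T\in\mathcal Z}\ \max_{k<t}\ \ell_{S_k}(T)\tag{5}$$
and takes $S_t$ to be a minimizer. It records $\mathrm{UB}_t=\min_{k\le t}F(S_k)$ and the gap $\mathrm{OG}_t=(\mathrm{UB}_t-\mathrm{LB}_t)/\mathrm{UB}_t$.

Let $N$ be the first $t$ with $\mathrm{OG}_t=0$. A repeated iterate closes the gap, so $S_0,\dots,S_{N-1}$ are distinct. Theorems 1–3 hold simultaneously for all *runs*, meaning all choices of $S_0$ and all ways of breaking ties, even if these depend on the data.

## 3 Iteration Complexity

Our first result holds for every tuning.

**Theorem 1.** *Suppose $n\ge C\log p$ and $p\ge C(s\theta\sqrt n+s^2\sqrt{\log p})$. With high probability, for all $M>0$, all $\mu\ge0$ and every run, each set of size $s$ occurs among $S_0,\dots,S_{N-1}$. Hence*
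$$\binom ps\le N\le\sum_{k\le s}\binom pk .$$

**Remark 1.** The proof uses the data only through the inequality
$$\min_i\sum_{j:\,j\ne i}|\hat G_{ij}|\ >\ \max_{T\in\mathcal Z}\sum_{i\ne j\in T}|\hat G_{ij}|.\tag{6}$$
For any data satisfying (6), a family of cuts (3) that proves optimality must contain the cut of every $s$-set, however the family is generated.

The finer results use the following assumptions, where $\xi\in(0,1/10]$ is an accuracy parameter.

**Assumption.**

- **(A1)** $\min(n,p)\ge(Cs/\xi)^2\log p$.
- **(A2)** $p\ge Cs\theta\sqrt n/\xi$.

The sample size in (A1) has the order required by [1, Theorem 2]. When $n\le p$, (A2) follows from (A1).

### 3.1 The order in which supports are visited

Define the distance of a support from the earlier iterates, and the largest such distance, by
$$d_t(T)=\min_{k<t}|T\setminus S_k|,\qquad D_t=\max_{T\in\mathcal Z}d_t(T).$$
Let $\tau_r=\binom pr/\binom sr^2$, which is at least $(p/s^2)^r$.

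**Theorem 2.** *Assume the default tuning, (A1) and (A2). With high probability, for every run and all $1\le t\le N$:*

1. *$S_t$ is a farthest support: $d_t(S_t)=D_t$.*
2. *The gap satisfies $D_t-\xi\le\sqrt{\pi n/2}\;\mathrm{OG}_t\le D_t+\theta/2+\xi$.*
3. *For $1\le r\le s$, we have $D_t>s-r$ if $t<\tau_r$, and $D_t\le s-r$ if $t>p^r$.*

Thus the gap starts near $s\sqrt{2/(\pi n)}$ and falls in $s$ steps, the $r$-th between iterations $\tau_r$ and $p^r+1$. This happens whether the best support found so far is correct or pure noise.

The error bound for early stopping in [1, Proposition 1] contains the term $p(\mathrm{UB}-\mathrm{LB})/\mathrm{LB}$. By part 2, this term is at least of order $p/\sqrt n$ until every support has been visited.

**Corollary 1.** *On the event of Theorem 2:*

1. *If $|T|=s$ and $|T\cap S_0|=r$ with $1\le r<s$, then $S_t\ne T$ for all $t<\tau_r$.*
2. *If $S_0=\emptyset$ and $\theta u_i^2\ge\xi/s$ for all $i\in S^*$, then $S_1=S^*$.*

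For a flat spike with $\theta=1$, the empty start therefore finds $S^*$ in one iteration. A start with exactly one wrong coordinate needs at least $\binom p{s-1}/s^2$.

**Example 1.** Example 1 of [1] has $s=17$, $\theta=1$, $u_1^2=1000\eta\log p/n$ for a universal constant $\eta$, and $u_2=\dots=u_{17}$. It shows that the estimator can find a coordinate too weak for earlier guarantees. The initialization of [1, Section 4.2.1] minimizes $F$ over subsets of the $3s=51$ coordinates of largest sample variance.

Let $p\to\infty$ with $\log^2p\ll n\ll p^2$. We show in Appendix B that $S_0\cap S^*=\{2,\dots,17\}$ with probability tending to one. The optimum is $S^*$ by [1, Theorem 3], but the algorithm does not evaluate it before iteration $\binom p{16}/289$.

**Remark 2.** These results concern the algorithm as printed in [1]. The gaps reported in [1, Section 5.1.3] grow roughly linearly in $s$, as in Theorem 2. They are about half of $s\sqrt{2/(\pi n)}$, however, and those in [1, Table 1] fall further below it. We have not examined the implementation, which may differ from the printed algorithm. Section 3.3 treats other tunings and other subgradients.

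### 3.2 Larger sample sizes

Without (A2), differences in the objective compete with the slopes of the cuts. For $K\subseteq S^*$, define
$$\omega=\frac p{\sqrt{2\pi n}},\qquad V(K)=\frac12\sum_{j\in K}\frac{\theta^2u_j^2\|u_{K\setminus\{j\}}\|_2^2}{1+\theta\|u_{K\setminus\{j\}}\|_2^2},\qquad \kappa_K=\frac{V(S^*)-V(K)}\omega .$$
Here $V(K)$ is the population value of $F(\emptyset)-F(K)$. It is nondecreasing in $K$ and at most $\theta^2/2$. Put
$$\alpha(x)=\max_{K\subseteq S^*}\big\{s-|K|-\lfloor(\kappa_K+x)_+\rfloor\big\}.$$
Taking $K=S^*$ shows that $\alpha(\pm\xi)\ge0$.

**Theorem 3.** *Assume the default tuning and (A1). With high probability, every run satisfies*
$$\Big(\frac{p-s}{s^2}\Big)^{\alpha(\xi)}\le N\le 2^s\,p^{\alpha(-\xi)}.$$

The two exponents agree unless some $\kappa_K$ is within $\xi$ of a positive integer.

**Corollary 2.** *Use the default tuning, fix $s$ and $\theta$, and let $u$ be flat. Suppose $p\to\infty$, $n/\log p\to\infty$ and*
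$$\frac{\theta^2(s-1)}{s+\theta(s-1)}\cdot\frac{\sqrt{\pi n/2}}{p}\ \longrightarrow\ \kappa\in[0,\infty)\setminus\{1,\dots,s\}.$$
*Then, with probability tending to one, $N$ is within a factor depending only on $s$ of $p^{(s-\lfloor\kappa\rfloor)_+}$.*

### 3.3 Other subgradients, tunings and branching rules

The subgradient of $F$ at a support is not unique, and one could also cut at fractional points or branch. To cover these options, call a family of convex subsets of $\mathcal P$ a *certificate* if it covers $\mathcal Z$ and $F\ge F^*$ on each member. Let $\chi(M,\mu)$ be the smallest size of a certificate.

Affine minorants $\ell$ of $F$ that close the gap give a certificate, formed by the sets $\{z\in\mathcal P:\ell(z)\ge F^*\}$. So do the leaves of a branch-and-bound tree whose bounds come from (2), with arbitrary linear disjunctions in $z$.

**Theorem 4.** *Suppose $n\theta^2\ge C(s^2+\log p)\log p$. With high probability:*

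1. *For all $M>0$ and $\mu\ge0$,*
$$\chi(M,\mu)\ge\Big(\frac{c\,ps}{n\theta^2}\Big)^s.$$
*The bound holds even if we only require $F(\emptyset)-F(z)\le2(F(\emptyset)-F^*)$ on each member.*
2. *If $u$ is flat, $M=\theta/(12s)$ and $\mu=10$, then $S^*$ is optimal and*
$$\chi(M,\mu)\le\max\Big\{1,\frac{C\,ps}{n\theta^2}\Big\}^s.$$

For flat spikes, the best tuning thus makes the relaxation exact at $n\theta^2\asymp ps$, and no tuning does so earlier. Ordinary PCA, which ignores sparsity, is consistent once $n\theta^2\gg p$.

The lower bound limits how many integer points one convex set can hold, an idea familiar from [9, 15]. Its level-set treatment of $\min(z_i,z_j)$ follows Charikar's analysis of the densest subgraph relaxation [16].

## 4 A Stronger Cut

To avoid Theorem 4, a cut must be valid on $\mathcal Z$ without being a minorant of $F$ on $\mathcal P$. We obtain one from the curvature of $L$ along sparse directions. Bounding the gain from new variables through restricted strong convexity is a known device in the analysis of greedy selection [17]. Here the curvature constant is certified from the data.

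Let $\rho_j$ be the sum of the $s$ largest values of $\hat G_{ij}^2$ over $i\ne j$. Let $A$ consist of $s$ indices with the largest $\rho_j$, and set
$$\delta=\min\Big\{\lambda_{\min}(\hat G_{A,A}),\ \min_i\hat G_{ii}\Big\}-\sqrt{3s\max_{i\notin A}\rho_i}.$$
If $\delta>0$, define
$$\tilde\ell(T)=F(A)+\frac\delta2\sum_{j\in A\setminus T}\|\beta^A_{:,j}\|_2^2-\frac1{2\delta}\sum_{i\in T\setminus A}\Big(\rho_i+\|R^A_{i,A}\|_2^2\Big).\tag{7}$$

**Proposition 1.** *Let $\mu=0$ and $M>0$. For every data matrix with $\delta>0$, we have $\tilde\ell\le F$ on $\mathcal Z$.*

The *strengthened algorithm* starts from $S_0=A$ and, if $\delta>0$, adds $\tilde\ell$ to every master problem (5). It is exact on all inputs. The next result is deterministic.

**Theorem 5.** *Assume the default tuning, and suppose $\max_{i,j}|\hat G_{ij}-G_{ij}|\le\epsilon$ with $0<\epsilon\le1/(20s)$. Let $H\subseteq S^*$, possibly empty, satisfy*
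$$\sum_{i\in H\setminus\{j\}}G_{ij}^2\ge900\,s\epsilon^2\quad\text{for all }j\in H,\tag{8}$$
*and put $k=s-|H|$. Then $\delta\ge1/2$ and*
$$F(A)-\min_{T\in\mathcal Z}\tilde\ell(T)\le10\,ks\epsilon^2 .$$
*The strengthened algorithm closes the gap within $s^k(p+1)^{2k}$ iterations. If $k=0$, then $A=S^*$ is the unique optimum.*

**Corollary 3.** *Under (1) and the default tuning, each of the following holds with high probability and takes $O(np^2)$ operations.*

1. *If $n\ge Cs^2\log p$, then (7) certifies for $A$ a relative gap of at most $Cs^2\log p/(np)$.*
2. *Let $\beta^*_{ij}=\theta u_iu_j/(1+\theta-\theta u_j^2)$. If $\sum_{i:\,i\ne j}(\beta^*_{ij})^2\ge Cs\log p/n$ for all $j\in S^*$, then $A=S^*$ and (7) certifies its optimality.*

The gap in part 1 is the one that [1, Proposition 1] needs to give the error rate $s^2\log p/n$. The hypothesis of part 2 is condition (S2) of [1, Theorem 3], the weaker of that theorem's two conditions. In particular, if $\eta$ is large enough, Example 1 is solved in one iteration.

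**Remark 3.** Theorem 5 needs only entrywise concentration of $\hat G$. Corollary 3 therefore holds for independent centered sub-Gaussian rows with covariance (1), with constants depending on the sub-Gaussian norm. This gives a support recovery guarantee for non-Gaussian data, a case left open in [1].

## 5 Conclusion

Under the spiked covariance model, the cuts of [1] are dominated by noise covariances. Over a wide range of sample sizes the algorithm is an exhaustive search in farthest-first order, and its gap measures how well the visited supports cover $\mathcal Z$. Other uses of the same relaxation need exponentially large certificates until $n\theta^2\asymp ps$. The estimator itself can be computed and certified with one inequality under the signal condition of [1]. We leave open the cost of computing it when $n\ll s^2\log p$.

# Proofs and Technical Details

## A Some technical lemmas

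**Lemma A.1.** *Let $n\ge\log p$ and $\epsilon=C_0\sqrt{\log p/n}$, where $C_0$ is a large universal constant. With high probability,*
$$\max_{i,j}|\hat G_{ij}-G_{ij}|\le\epsilon,\tag{9}$$
*and for every $i$,*
$$\Big|\sqrt{n/\hat G_{ii}}\sum_{j\notin S^*\cup\{i\}}|\hat G_{ij}|-p\sqrt{2/\pi}\Big|\le s+1+3\sqrt{p\log p}.\tag{10}$$

*Proof.* Inequality (9) follows from Bernstein's inequality and a union bound.

Given $X_i$, the normalized sum in (10) is the $\ell_1$ norm of a standard Gaussian vector of dimension $p-s$ or $p-s-1$. This norm is $\sqrt p$-Lipschitz. It therefore deviates from its mean by more than $3\sqrt{p\log p}$ with probability at most $2p^{-4}$. Take a union bound over $i$. ∎

**Lemma A.2.** *Suppose (9) holds for some $\epsilon\le1/(20s)$, and let $S\in\mathcal Z$. Then the eigenvalues of $\hat G_{S,S}$ lie in $[0.95,2.05]$. Under the default tuning, moreover:*

(a) *$\beta^S$ consists of the ordinary least squares coefficients within $S$, and $v^S=0$.*

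(b) *$\|R^S_{i,S}\|_2\le3\|\hat G_{i,S}\|_2$ for $i\notin S$, and $\|\beta^S_{:,j}\|_2\ge\|\hat G_{S\setminus\{j\},j}\|_2/3$ for $j\in S$.*

(c) *$|F(\emptyset)-F(S)-V(S\cap S^*)|\le2s^2\epsilon$.*

*Proof.* Put $E=\hat G-G$. The eigenvalue bounds follow from $I\preceq G\preceq2I$ and $\|E_{S,S}\|_{\rm op}\le s\epsilon$.

(a) Fix $j\in S$ and let $J=S\setminus\{j\}$. The population coefficients for regressing variable $j$ on $J$ are $b=\theta u_ju_J/(1+\theta\|u_J\|_2^2)$. Thus $\|b\|_2\le1$, and by the AM–GM inequality
$$|b_i|\le\frac{\theta|u_i|\sqrt{1-u_i^2}}{(1+\theta)u_i^2+(1-u_i^2)}\le\frac\theta{2\sqrt{1+\theta}}<0.36 .$$
The sample coefficients satisfy $\hat b-b=\hat G_{J,J}^{-1}(E_{J,j}-E_{J,J}b)$, so $\|\hat b-b\|_2\le2s\epsilon/0.95<0.11$. The bound $M=1/2$ is therefore inactive. The normal equations give $R^S_{ij}=0$ for distinct $i,j\in S$, so $v^S=0$.

(b) With $\Theta=\hat G_{S,S}^{-1}$, we have $(I-\beta^S)_{S,S}=\Theta\operatorname{diag}(\Theta)^{-1}$. This matrix has operator norm at most $2.05/0.95<3$, and $R^S_{i,S}=\hat G_{i,S}(I-\beta^S)_{S,S}$. The second claim follows from $\hat G_{J,J}\hat b=\hat G_{J,j}$.

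(c) We have $F(\emptyset)-F(S)=\frac12\sum_{j\in S}(\hat G_{jj}-\hat\sigma_j^2)$, where $\hat\sigma_j^2=\min\{x^\top\hat G_{S,S}x:x_j=1\}$. The same expression with $G$ in place of $\hat G$ equals $V(S\cap S^*)$. Since $(1-s\epsilon)G_{S,S}\preceq\hat G_{S,S}\preceq(1+s\epsilon)G_{S,S}$, each $\hat\sigma_j^2$ is within $2s\epsilon$ of its population value. Each $\hat G_{jj}$ is within $\epsilon$ of $G_{jj}$. ∎

**Lemma A.3.** *Assume the default tuning and (A1). On the event of Lemma A.1, for all $S\in\mathcal Z$ and $i\notin S$,*
$$|F(\emptyset)-F(S)-V(S\cap S^*)|\le\frac{\xi\omega}{10},\tag{11}$$
$$-\frac{\xi\omega}{10s}\le w_i^S-\omega\sqrt{1+\theta u_i^2}\le\frac{\xi\omega}{10s}+2\theta\sqrt s\,|u_i|.\tag{12}$$

*Proof.* Taking the constant in (A1) large makes each of
$$s\epsilon,\qquad s\sqrt{\log p/p},\qquad s^2/p,\qquad s^2\epsilon/\omega\asymp s^2\sqrt{\log p}/p$$
smaller than any prescribed multiple of $\xi$. Then (11) follows from Lemma A.2(c).

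By (9) and (10), the terms $j\notin S^*$ of the first sum in (4) contribute
$$\omega\Big(\sqrt{1+\theta u_i^2}+O\big(\epsilon+\sqrt{\log p/p}+s/p\big)\Big).$$
The remaining terms of (4) are nonnegative. By Cauchy–Schwarz and Lemma A.2(b), they total at most
$$\tfrac12\sqrt s\,\big(\|\hat G_{i,S^*\setminus\{i\}}\|_2+3\|\hat G_{i,S}\|_2\big)\le2\theta\sqrt s\,|u_i|+2s\epsilon .$$
This proves (12). ∎

The last lemma records standard covering and packing bounds.

**Lemma A.4.** *Let $B_1,\dots,B_t$ be subsets of a set with $g\ge s$ elements, and let $1\le r\le m\le s$.*

(a) *If all $|B_k|\le s$ and every $m$-set shares at least $r$ elements with some $B_k$, then $t\ge\binom gr/\binom sr^2\ge(g/s^2)^r$.*

(b) *If all $|B_k|\le m$ and $|B_k\setminus B_l|>m-r$ whenever $l<k$, then $t\le g^r+1$.*

*Proof.* (a) A uniformly random $m$-set contains a given $r$-set with probability $\binom mr/\binom gr$. A union bound gives $1\le t\binom sr\binom mr/\binom gr$.

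(b) Choose $J_k\subseteq B_k$ of size $\min(r,|B_k|)$. If $J_k=J_l$ with $l<k$, then $|B_k\setminus B_l|\le|B_k|-|J_k|\le m-r$, a contradiction. So the $J_k$ are distinct sets of size at most $r$, and there are at most $g^r+1$ such sets. ∎

## B Proofs of Theorems 1, 2 and 3

Throughout this section we work on the event of Lemma A.1.

### B.1 Proof of Theorem 1

By (9) and (10), the left side of (6) is at least $p/(3\sqrt n)$. The right side is at most $\theta\|u\|_1^2+s^2\epsilon\le\theta s+s^2\epsilon$. Hence (6) holds.

Since $L(\beta)\ge L(0)-\langle\hat G,\beta\rangle$, inequality (6) gives
$$F(\emptyset)-F^*\le M\max_{T\in\mathcal Z}\sum_{i\ne j\in T}|\hat G_{ij}|<w_l^S\qquad\text{for all }S\in\mathcal Z,\ l\notin S .$$
Let $|T|=s$ and $S\in\mathcal Z\setminus\{T\}$. Then $T\setminus S$ is nonempty. By (3), $\ell_S(T\cap S)\le F(T\cap S)\le F(\emptyset)$. Therefore
$$\ell_S(T)=\ell_S(T\cap S)-\sum_{i\in T\setminus S}w_i^S<F^* .$$
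If $T$ is absent from $S_0,\dots,S_{t-1}$, it follows that $\mathrm{LB}_t<F^*\le\mathrm{UB}_t$. The upper bound on $N$ holds because the iterates are distinct. ∎

### B.2 Proof of Theorem 2

By (A2), $3s\theta\le\xi\omega/10$. We also have
$$\sum_i\big(\sqrt{1+\theta u_i^2}-1\big)\le\theta/2,\qquad \|u\|_1\le\sqrt s,\qquad V\le\theta^2/2 .$$
Substituting (11), (12) and $v^S=0$ into (3), and using $F(S)\le F(\emptyset)$, gives for all $S,T\in\mathcal Z$
$$-\frac\xi{10}\le\frac{F(\emptyset)-\ell_S(T)}\omega-|T\setminus S|\le\frac\theta2+\frac{3\xi}{10}.$$
Minimizing over $S\in\{S_0,\dots,S_{t-1}\}$ yields
$$-\frac\xi{10}\le\frac{F(\emptyset)-\max_{k<t}\ell_{S_k}(T)}\omega-d_t(T)\le\frac\theta2+\frac{3\xi}{10}.\tag{13}$$

**Part 1)** The interval in (13) has length less than one, and $d_t$ takes integer values. Every minimizer in (5) therefore maximizes $d_t$.

**Part 2)** By (11), $0\le F(\emptyset)-\mathrm{UB}_t\le\xi\omega/5$. Applying (13) at $T=S_t$ gives
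$$D_t-\frac{3\xi}{10}\le\frac{\mathrm{UB}_t-\mathrm{LB}_t}\omega\le D_t+\frac\theta2+\frac{3\xi}{10}.$$
Since $F(\emptyset)=\frac12\operatorname{tr}\hat G$, Lemma A.2(c) gives $2\mathrm{UB}_t/p=1+O(\epsilon+s/p)$. By (A1), this is within $\xi/(10s)$ of one. The claim follows from $2\omega/p=\sqrt{2/(\pi n)}$ and $D_t\le s$.

**Part 3)** If $D_t\le s-r$, then every $s$-set shares at least $r$ elements with one of $S_0,\dots,S_{t-1}$. Lemma A.4(a) gives $t\ge\tau_r$.

If $D_t>s-r$, then $d_k(S_k)=D_k\ge D_t>s-r$ for $1\le k\le t$. Lemma A.4(b), applied to $S_0,\dots,S_t$, gives $t\le p^r$. ∎

**Proof of Corollary 1.** If $S_t=T$, then $t\ge1$ and $D_t=d_t(T)\le s-r$. Hence $t\ge\tau_r$.

If $S_0=\emptyset$, then $S_1$ consists of the $s$ indices with the largest $w_i^\emptyset$. We use (12) and the bound $\sqrt{1+x}\ge1+0.4x$ on $[0,1]$. The ratio $w_i^\emptyset/\omega$ is at least $1+0.3\xi/s$ on $S^*$ and at most $1+0.1\xi/s$ elsewhere. ∎

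**Details for Example 1.** Assumptions (A1) and (A2) eventually hold with $\xi=1/10$. By (9), coordinates $2,\dots,17$ pass the variance screening.

The column $X_1$ is independent of the columns outside $S^*$. The Kullback–Leibler divergence of its law from $\mathcal N(0,I_n)$ is at most $nu_1^4/4\to0$. By Pinsker's inequality and exchangeability, coordinate 1 passes the screening with probability at most $51/(p-16)+o(1)$.

Finally, $V(K)\le V(\{2,\dots,17\})-c$ for every proper subset $K$ of $\{2,\dots,17\}$. When coordinate 1 is screened out, Lemma A.2(c) therefore forces $S_0\cap S^*=\{2,\dots,17\}$. Apply Corollary 1 with $r=16$. ∎

### B.3 Proof of Theorem 3

By (11) and the monotonicity of $V$, we have $|F(\emptyset)-F^*-V(S^*)|\le\xi\omega/10$. Hence every $S\in\mathcal Z$ with $S\cap S^*=K$ satisfies
$$|F(S)-F^*-\omega\kappa_K|\le\xi\omega/5.\tag{14}$$
By (12), for every $S\in\mathcal Z$ and every $B\in\mathcal Z$ disjoint from $S\cup S^*$,
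$$\Big|\sum_{i\in B}w_i^S-\omega|B|\Big|\le\xi\omega/10.\tag{15}$$

**Lower bound.** Let $K$ attain $r=\alpha(\xi)$, where we may assume $r\ge1$. Put $m=s-|K|$, and let $B$ be any $m$-set disjoint from $S^*$. Since $\mathrm{LB}_N=F^*$, some $S\in\{S_0,\dots,S_{N-1}\}$ satisfies
$$F^*\le\ell_S(K\cup B)=\ell_S\big(K\cup(B\cap S)\big)-\sum_{i\in B\setminus S}w_i^S\le F\big(K\cup(B\cap S)\big)-\sum_{i\in B\setminus S}w_i^S .$$
By (14) and (15), $|B\setminus S|\le\kappa_K+\xi$. Thus $|B\cap S|\ge m-\lfloor\kappa_K+\xi\rfloor=r$. Apply Lemma A.4(a) to the sets $S_k\setminus S^*$, $k<N$, with $g=p-s$.

**Upper bound.** Divide $S_0,\dots,S_{N-1}$ into $2^s$ classes according to their intersection $K$ with $S^*$. Fix a class, and put
$$m=s-|K|,\qquad q=\lfloor(\kappa_K-\xi)_+\rfloor,\qquad B_t=S_t\setminus S^*.$$
We show that the class has at most $p^{(m-q)_+}\le p^{\alpha(-\xi)}$ members.

If $q=0$, this holds because the sets $B_t$ in the class are distinct and have size at most $m$.

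Suppose $q\ge1$, and let $k<t$ index two members. Then
$$F(S_k)-\sum_{i\in B_t\setminus B_k}w_i^{S_k}=\ell_{S_k}(S_t)\le\mathrm{LB}_t\le F^* .$$
By (14) and (15), $|B_t\setminus B_k|>\kappa_K-\xi\ge q$. If $q\ge m$ this is impossible, so the class has at most one member. Otherwise Lemma A.4(b) bounds its size by $(p-s)^{m-q}+1\le p^{m-q}$. ∎

**Proof of Corollary 2.** For a flat spike and $|K|=k$,
$$V(K)=\frac{\theta^2k(k-1)}{2s\,(s+\theta(k-1))}\le\frac ks\,V(S^*).$$
Thus $\kappa_\emptyset\to\kappa$ and $\kappa_K\ge(1-k/s)\kappa_\emptyset$. Take $\xi$ fixed and sufficiently small.

If $\kappa<s$, then eventually $\kappa_K+k\ge\kappa_\emptyset$. The maximum defining $\alpha$ is then attained at $K=\emptyset$, and $\alpha(\pm\xi)=s-\lfloor\kappa\rfloor$.

If $\kappa>s$, then eventually $\kappa_K-\xi\ge s-k$ for all $k<s$, and $\alpha(\pm\xi)=0$. ∎

## C Proving Theorem 4

The hypothesis lets us assume (9) with $\epsilon\le c\theta/s$, for a small constant $c$ of our choice. In particular, the eigenvalue bounds of Lemma A.2 hold. We first show that every large set of variables contains a substantial amount of sample covariance.

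**Lemma C.1.** *Let $k=\lceil3\log p\rceil$ and $a=1/(80\sqrt n)$, and suppose $n\ge C\log^2p$. With high probability, every $U\subseteq[p]$ with $|U|\ge2k$ satisfies*
$$\sum_{i\ne j\in U}|\hat G_{ij}|\ge2a\,|U|(|U|-1).$$

*Proof.* A standard Gaussian $n\times k$ matrix has smallest singular value at least $\sqrt n-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ [18]. Since $G\succeq I$, with probability at least $1-p^ke^{-n/32}$ every $k\times k$ principal submatrix of $\hat G$ is $\succeq I/4$.

Fix disjoint $k$-sets $U_1,U_2$, and condition on columns $X_{U_1}$ for which $\hat G_{U_1,U_1}\succeq I/4$. The rows of $X_{U_2}$ are then independent Gaussian vectors with covariance $\succeq I$. So $\sqrt n\,\hat G_{U_1,U_2}$ is a Gaussian vector in $\mathbb R^{k^2}$ with covariance $\succeq I/4$, and its density is at most one.

The $\ell_1$ ball of radius $k^2/20$ in $\mathbb R^{k^2}$ has volume at most $(e/10)^{k^2}\le e^{-k^2}$. Outside a further event of probability $p^{2k}e^{-k^2}\le p^{-k}$, all pairs $U_1,U_2$ therefore satisfy
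$$\sum_{i\in U_1,\,j\in U_2}|\hat G_{ij}|\ge\frac{k^2}{20\sqrt n}.$$
This proves the claim for $|U|=2k$. For larger $U$, average over its subsets of size $2k$. ∎

### C.1 The lower bound

Fix $M$ and $\mu$; the events used below do not depend on them. For $z\in\mathcal P$, put $W_{ij}=\min(z_i,z_j)$ for $i\neq j$ and $W_{jj}=0$. Define
$$\Sigma(z)=\sum_{i\ne j}W_{ij},\qquad \Delta(z)=F(\emptyset)-F(z),\qquad b=\min\Big\{M,\frac a{3+2\mu}\Big\}.$$
By (2), $\Delta(z)$ is the maximum over feasible $\beta$ of
$$\langle\hat G,\beta\rangle-\tfrac12\operatorname{tr}(\beta^\top\hat G\beta)-\mu\sum_{i\ne j}\beta_{ij}^2/z_j .\tag{16}$$

**Step 1: spread-out points have a large gain.** Suppose $\Sigma(z)\ge4ks$, and let $U_x=\{i:z_i>x\}$. Then $\int_0^1|U_x|(|U_x|-1)\,dx=\Sigma(z)$ and $\int_0^1|U_x|\,dx\le s$. The levels with $|U_x|<2k$ contribute at most $2ks$ to the first integral. By Lemma C.1,
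$$\sum_{i\ne j}W_{ij}|\hat G_{ij}|=\int_0^1\sum_{i\ne j\in U_x}|\hat G_{ij}|\,dx\ge2a\big(\Sigma(z)-2ks\big)\ge a\Sigma(z).$$

Take the feasible point $\beta_{ij}=bW_{ij}\operatorname{sign}(\hat G_{ij})$. Each column $W_{:,j}$ lies in $\mathcal P$. Hence $\beta_{:,j}/b$ is the mean of a random vector $\zeta\in\{0,\pm1\}^p$ with at most $s$ nonzero entries and $\mathbb E\|\zeta\|_2^2\le\sum_iW_{ij}$. By Jensen's inequality and Lemma A.2,
$$\beta_{:,j}^\top\hat G\beta_{:,j}\le b^2\,\mathbb E\,\zeta^\top\hat G\zeta\le3b^2\sum_iW_{ij}.$$
Also $\beta_{ij}^2/z_j\le b^2W_{ij}$. Substituting into (16),
$$\Delta(z)\ge b\,\Sigma(z)\big(a-(\tfrac32+\mu)b\big)\ge\tfrac12ab\,\Sigma(z).\tag{17}$$

**Step 2: supports have a small gain.** For $T\in\mathcal Z$ we have $\hat G_{T,T}\succeq I/2$. Using this in (16) and maximizing entry by entry gives
$$\Delta(T)\le\sum_{i\ne j\in T}\min\Big\{M|\hat G_{ij}|,\ \frac{\hat G_{ij}^2}{1+4\mu}\Big\}\le3ab\sum_{i\ne j\in T}\Big(1+\frac{\hat G_{ij}^2}{a^2}\Big).$$
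The second inequality uses the first term of the minimum when $b=M$, and the second term otherwise. Since $\sum_{i\ne j\in T}\hat G_{ij}^2\le2\theta^2+2s^2\epsilon^2\le4\theta^2$ and $s^2\le n\theta^2$, we obtain
$$F(\emptyset)-F^*\le Cab\,n\theta^2 .$$
Now compare with (17), and note that $4ks\le Cn\theta^2$. There is an integer $Q$ with $s\le Q\le Cn\theta^2$ such that, for $z\in\mathcal P$,
$$\Delta(z)\le2(F(\emptyset)-F^*)\quad\Longrightarrow\quad\Sigma(z)\le Q.\tag{18}$$

**Step 3: counting.** Consider a member of a certificate that contains at least one $s$-set. Let $\mathcal T$ be the family of $s$-sets it contains, and let $z$ be their average. By convexity and (18), $\Sigma(z)\le Q$.

Relabel the coordinates so that $z_1\ge\dots\ge z_p$. For $T$ uniform on $\mathcal T$,
$$\mathbb E\sum_{i\in T}(i-1)=\sum_i(i-1)z_i=\tfrac12\Sigma(z)\le Q/2 .$$
By Markov's inequality, at least half of the sets in $\mathcal T$ have $\sum_{i\in T}(i-1)\le Q$. There are $\binom{Q+s}s$ ordered $s$-tuples of nonnegative integers with sum at most $Q$, and each such set accounts for $s!$ of them. Therefore
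$$|\mathcal T|\le\frac2{s!}\binom{Q+s}s\le2\Big(\frac{2e^2Q}{s^2}\Big)^s .$$
A certificate covers $\binom ps\ge(p/s)^s$ sets of size $s$. It thus has at least $\frac12\big(ps/(2e^2Q)\big)^s$ members, which proves part 1. ∎

### C.2 The upper bound

Put $\gamma=\theta/s$. Then $M=\gamma/12$, $\epsilon\le c\gamma$, and $|G_{ij}|=\gamma$ for distinct $i,j\in S^*$. Write $R=R^{S^*}$ and
$$h_{ij}(z)=\max_{|y|\le M\min(z_i,z_j)}\big\{R_{ij}y-\mu y^2/z_j\big\}\le\min\Big\{M|R_{ij}|z_i,\ \frac{R_{ij}^2z_j}{40}\Big\}.$$
Replace $L$ in (2) by its tangent plane at $\beta^{S^*}$. This gives a lower bound on $F$, which is exact at $S^*$ by first-order optimality. Hence
$$F(z)-F(S^*)\ge\sum_{i\ne j}\big(h_{ij}(S^*)-h_{ij}(z)\big).\tag{19}$$

For distinct $i,j\in S^*$,
$$|R_{ij}-\hat G_{ij}|\le M\sum_{l\in S^*}|\hat G_{il}|\le3M=\gamma/4 .$$
So $\gamma/2\le|R_{ij}|\le3\gamma/2<2\mu M$, which gives $h_{ij}(S^*)=R_{ij}^2/40\ge\gamma^2/160$. For $i\notin S^*$ and $j\in S^*$, we have $|R_{ij}|\le\epsilon+sM\epsilon\le2\epsilon$.

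Let $z\in\mathcal P$ be supported on $S^*\cup U$, where $U\cap S^*=\emptyset$. Then (19) gives
$$F(z)-F(S^*)\ge\frac{(s-1)\gamma^2}{160}\sum_{j\in S^*}(1-z_j)-\sum_{j\in U}z_j\Big(2sM\epsilon+\frac{s\epsilon^2}{40}+\frac1{40}\sum_{i\in U\setminus\{j\}}\hat G_{ij}^2\Big).\tag{20}$$

Fix a partition of $[p]\setminus S^*$ into $q=\lceil(p-s)/m\rceil$ blocks of size at most $m=\lfloor cn\gamma^2\rfloor$. By hypothesis, $m\ge40\log p$. For a block $B$ and $j\notin S^*$, the variable $n\sum_{i\in B\setminus\{j\}}\hat G_{ij}^2/\hat G_{jj}$ is chi-squared with at most $m$ degrees of freedom. It exceeds $2m$ with probability at most $e^{-m/8}\le p^{-5}$.

With high probability, then, the last sum in (20) is at most $4sm/n\le4cs\gamma^2$ whenever $U$ is a union of at most $s$ blocks. For small $c$, the expression in large parentheses in (20) is at most $(s-1)\gamma^2/160$. Since $\sum_{j\in U}z_j\le\sum_{j\in S^*}(1-z_j)$, we conclude that $F(z)\ge F(S^*)$.

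Let $U$ range over the unions of $\min(q,s)$ blocks. The corresponding faces of $\mathcal P$ cover $\mathcal Z$, so $F(S^*)=F^*$ and these faces form a certificate. Its size is one if $q\le s$. Otherwise its size is
$$\binom qs\le\Big(\frac{2ep}{ms}\Big)^s\le\Big(\frac{Cps}{n\theta^2}\Big)^s .$$
This proves part 2. ∎

## D Proofs of other main results

### D.1 Proof of Proposition 1

Fix $T\in\mathcal Z$ and let $U=A\cup T$. Subtract from $\hat G_{U,U}$ the block $\hat G_{A,A}$ and the remaining diagonal entries. What is left has squared Frobenius norm at most $3\sum_{i\in T\setminus A}\rho_i$. Hence $\hat G_{U,U}\succeq\delta I$.

Let $\beta'$ attain $F(T)$, and put $D=\beta'-\beta^A$. The columns of $D$ are supported on $U$. Since $L$ is quadratic,
$$F(T)-F(A)=-\langle R^A,D\rangle+\tfrac12\operatorname{tr}(D^\top\hat GD)\ge\sum_{i\ne j}\Big(-R^A_{ij}D_{ij}+\frac\delta2D_{ij}^2\Big).$$
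Only pairs in $A\times A$ or $T\times T$ contribute. We consider two cases.

**Case 1** ($(i,j)\in A\times A$). First-order optimality of $\beta^A$ on the box gives $-R^A_{ij}D_{ij}\ge0$. For $j\in A\setminus T$ we have $D_{:,j}=-\beta^A_{:,j}$. These pairs therefore contribute at least $\frac\delta2\sum_{j\in A\setminus T}\|\beta^A_{:,j}\|_2^2$.

**Case 2** ($(i,j)\in(T\times T)\setminus(A\times A)$). Each term is at least $-(R^A_{ij})^2/(2\delta)$. For fixed $j\in T\setminus A$ we have $R^A_{ij}=\hat G_{ij}$, and these squares sum to at most $\rho_j$. The other pairs have $i\in T\setminus A$ and $j\in A$. For fixed $i$, their squares sum to at most $\|R^A_{i,A}\|_2^2$.

Adding the two cases gives $F(T)\ge\tilde\ell(T)$. ∎

### D.2 Proof of Theorem 5

For $j\notin S^*$ we have $\rho_j\le s\epsilon^2$. So at most $s$ indices have $\rho_j>s\epsilon^2$, and all of them lie in $A$. Thus $\max_{i\notin A}\rho_i\le s\epsilon^2$ and $\delta\ge0.95-\sqrt3\,s\epsilon\ge1/2$.

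For $j\in H$, (8) and the triangle inequality give $\|\hat G_{H\setminus\{j\},j}\|_2\ge29\sqrt s\,\epsilon$. In particular, $H\subseteq A$. By Lemma A.2(b), for $j\in H$ and $i\notin A$,
$$\frac\delta2\|\beta^A_{:,j}\|_2^2\ge\frac{29^2}{36}s\epsilon^2\ge20s\epsilon^2,\qquad\frac1{2\delta}\big(\rho_i+\|R^A_{i,A}\|_2^2\big)\le10s\epsilon^2 .$$

For $T\in\mathcal Z$, put $h=|H\setminus T|$. Then $|T\setminus A|\le|T\setminus H|\le k+h$, so
$$\tilde\ell(T)\ge F(A)+10s\epsilon^2(h-k).\tag{21}$$
This proves the bound on the gap.

Every iterate of the strengthened algorithm satisfies $\tilde\ell(S_t)\le F(A)$. Indeed, $\tilde\ell(S_0)=F(A)$, and $\tilde\ell(S_t)\le\mathrm{LB}_t\le F^*$ for $t\ge1$. By (21), an iterate omits at most $k$ elements of $H$ and contains at most $2k$ elements outside $H$. There are at most $s^k(p+1)^{2k}$ such sets, and the iterates before termination are distinct.

If $k=0$, then $A=H=S^*$. Every other $T\in\mathcal Z$ has $h\ge1$, so $F(T)>F(A)$ by (21) and Proposition 1. ∎

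### D.3 Proof of Corollary 3

Take $\epsilon$ as in Lemma A.1. For part 1, apply Theorem 5 with $H=\emptyset$. The absolute gap is at most $10s^2\epsilon^2$, and $F(A)\ge0.95\,p/2$ by the eigenvalue bounds of Lemma A.2.

For part 2, we have $|\beta^*_{ij}|\le|G_{ij}|$, so (8) holds with $H=S^*$. Summing (8) over $j$ gives $900s^2\epsilon^2\le\theta^2\le1$. Hence $\epsilon\le1/(20s)$, and Theorem 5 applies with $k=0$.

Forming $\hat G$ takes $O(np^2)$ operations. This dominates the cost of selecting the $\rho_j$, of the linear algebra on $\hat G_{A,A}$ that gives $\delta$ and $\beta^A$ (Lemma A.2(a)), and of minimizing the linear function (7) over $\mathcal Z$ by sorting. ∎
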